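\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\PSD}{\mathrm{PSD}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sign-Free Tensor Networks and Decohered Born Machines:\\ Uniqueness and Alternatives}
\author{Claude}
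\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor network defines a probability distribution only if its contractions are non-negative. The two standard guarantees are non-negative entries and the Born rule, which Miller, Roeder and Bradley combined in the decohered Born machine (DBM). We ask what other guarantees exist, among all convex, full-dimensional conditions on cores that are preserved by contraction on arbitrary graphs. We first prove that such a condition has enough gauge freedom for canonical forms if and only if it is the DBM condition. Complex amplitudes, the Born rule and decoherence all follow, with no assumption of an inner product or of self-duality. We then prove that without canonical forms an edge is entirely unconstrained. Every proper convex cone is the state space of an edge in some extension of the DBM framework, and the extension can be made complete: it admits every core that is non-negative in all admissible surroundings. The construction lets the two ends of each edge choose its gauge in a continuous-time game. One such extension represents every distribution, on every tree, with bond dimensions equal to the ranks of its flattenings.
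\end{abstract}

\section{Introduction}

Probabilistic modeling with tensor networks (TNs) needs a local condition on the cores which keeps the contracted tensor non-negative. Requiring non-negative entries gives undirected graphical models (UGMs)~\cite{robeva}. Pairing each complex core with its conjugate gives Born machines~\cite{han}. Miller, Roeder and Bradley~\cite{mrb} showed that the choice can be made edge by edge. Their decohered Born machines (DBMs) contain both families and are equivalent to locally purified states~\cite{glasser}, which they suggest viewing as the most general quantum-inspired model. They leave directed models, and the relation between decoherence and canonical forms, for future work.

In this work, we determine in what sense the hybrid framework is the only one. We call a convex, full-dimensional condition on cores a \emph{calculus} if it is preserved by contraction and makes every closed network non-negative. The DBM calculus has two further properties. It has \emph{canonical forms}: gauge transformations turn a tree model into a locally normalized, directed one. It is also \emph{complete}: every core that it forbids gives a negative number in some network of allowed cores. Either property might be expected to characterize it.

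The first one does. Every calculus with canonical forms is made of coherent and decohered edges (Theorem~\ref{thm:unique}). The second one places no constraint on an edge at all. Any proper cone can be added to the DBM framework as a new kind of edge, with completeness retained for cores of every order (Theorem~\ref{thm:exist}). Such edges remove the gap between bond dimension and rank on trees, which is unbounded for DBMs (Corollary~\ref{cor:tree}).

\paragraph{Related Work}

The known guarantees of non-negativity have been compared for TNs~\cite{cuevas,glasser} and for probabilistic circuits~\cite{goncalves}, and the freedom in local purifications is studied in~\cite{yauk}. The closest results to ours come from quantum foundations. In that language a calculus is a locally tomographic, compact closed convex theory, completeness is the no-restriction hypothesis for all composite systems, and the DBM calculus is the category of finite-dimensional $C^*$-algebras and completely positive maps~\cite{chk}.

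Canonical forms make the cones homogeneous, and there is a well-known route from homogeneous \emph{self-dual} cones to quantum theory~\cite{gaebler,bw,selby}. Self-duality is there assumed, or obtained from another postulate such as a dagger or transitivity on pure states~\cite{ududec}. Theorem~\ref{thm:unique} needs no such postulate, because it uses the non-negativity of loops. Its proof rests on Vinberg's structure theory~\cite{vinberg63,vinberg65}, and its last step resolves an ambiguity of partial transposes familiar from~\cite{torre}.

Compact closure is linked to teleportation in~\cite{bblw,bdw}. Non-quantum theories with teleportation have been built by giving up local tomography~\cite{graydon} or by restricting states and effects~\cite{dmello}. Netzer~\cite{netzer} proved that self-dual tensor products of pairs of cones exist, without requiring closure under loops. To our knowledge, no complete calculus outside the hybrid family was previously known. Our construction borrows the copycat strategy from game semantics~\cite{joyal,blass}, and the comparison of upper and lower values from differential games~\cite{fleming,friedman}.

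\section{Preliminaries}

All vector spaces are finite-dimensional, and all cones are closed and convex. A cone $\Omega$ is \emph{proper} if it has non-empty interior and contains no line. Given a non-degenerate pairing with a second space, the dual cone is $\Omega^*=\{f:\langle x,f\rangle\ge0\text{ for all }x\in\Omega\}$, and $g^{T}$ is the adjoint of a linear map $g$. We write $\bigvee_i\Omega_i$ for the smallest cone containing every $\Omega_i$. Duality exchanges $\bigvee$ and $\bigcap$. The group $\Aut(\Omega)$ consists of the linear bijections with $g\Omega=\Omega$, and a proper cone is \emph{homogeneous} if this group is transitive on its interior. We write $\PSD(n)\subset\Herm(n)$ for the complex positive semidefinite $n\times n$ matrices.

\subsection{Decohered Born Machines}

We describe a DBM through its doubled network. Each node carries, for each value of its visible variables, a positive semidefinite operator on the tensor product of its bond spaces. Hidden edges are contracted with the pairing $\Tr(xy^{T})$. On a \emph{coherent} edge the operators are unrestricted, and on a \emph{decohered} edge they are diagonal. Allowing operators of any rank is justified by the equivalence of DBMs and locally purified states~\cite[Theorems 3 and 4]{mrb}. A model whose edges are all decohered is a UGM.

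\section{Sign-Free Calculi}

An \emph{edge type} $\tau$ consists of a real vector space $V_\tau\neq0$, a dual type $\bar\tau$ with $\bar{\bar\tau}=\tau$, and a non-degenerate pairing $\langle x,f\rangle=\langle f,x\rangle$ between $V_\tau$ and $V_{\bar\tau}$. A hidden edge has type $\tau$ at one end and $\bar\tau$ at the other. It is \emph{unoriented} if $\bar\tau=\tau$. A \emph{word} $w=\tau_1\cdots\tau_k$ lists the legs of a core, or the edges in a bundle. We set $V_w=\bigotimes_iV_{\tau_i}$ and $\bar w=\bar\tau_1\cdots\bar\tau_k$, and identify $V_{w\bar w}$ with $\End(V_w)$. The identity in $V_{\tau\bar\tau}$ is the \emph{wire}.

\begin{definition}
A \emph{calculus} $\cC$ assigns to every word $w$ a cone $\cC(w)\subseteq V_w$ of \emph{admissible} cores, such that:
\begin{itemize}
\item[(C1)] the empty word has the cone $\R_+$, and each $\cC(\tau)$ has non-empty interior;
\item[(C2)] admissibility is preserved by permuting legs, by tensor products, and by contracting a $\tau$ leg with a $\bar\tau$ leg;
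\item[(C3)] every wire is admissible.
\end{itemize}
It is \emph{complete} if $\cC(w)=\cC(\bar w)^*$ for every word $w$.
\end{definition}

A \emph{model} consists of a graph with typed edges and, for each node and each value of its visible variables, an admissible core. Its contraction is an unnormalized probability distribution on any graph. Marginalizing, conditioning and merging nodes all produce models in the same calculus.

A tensor product of interior points is interior, and $\cC(w)\subseteq\cC(\bar w)^*$ by (C2). Hence every $\cC(w)$ is proper. A complete calculus cannot be enlarged on its edge types. One cannot simply complete a calculus by adding the missing cores, since a core that is safe in every admissible environment may be unsafe when used twice. This is the difficulty behind tensor-stable positivity~\cite{mrw}.

An unoriented type can always be replaced by two copies that are dual to each other, without changing the models. We make this replacement in the next definition.

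\begin{definition}
A calculus is \emph{hybrid} if there are block-diagonal algebras $\cA_\tau=\cA_{\bar\tau}=\bigoplus_aM_{n_a}(\C)$, and linear identifications of each $V_\tau$ with the Hermitian part of $\cA_\tau$, under which the pairing is $\Tr(xy^T)$ and $\cC(\tau_1\cdots\tau_k)$ is the positive semidefinite cone of $\bigotimes_i\cA_{\tau_i}$.
\end{definition}

These cones form a complete calculus. A single block is a coherent edge, and blocks of size one make a decohered edge. In general the block label is a decohered edge running beside a coherent one. The models of hybrid calculi are therefore exactly the DBMs.

\section{Canonical Forms}

Let $K_w=\cC(w\bar w)\subseteq\End(V_w)$ be the cone of admissible maps. It contains the identity and is closed under composition. Its elements map $\cC(w)$ into itself and have non-negative trace. The \emph{gauge group} $\Gamma_w$ consists of the invertible $g$ with $g,g^{-1}\in K_w$. Inserting $g^{-1}g$ into a bundle and absorbing the factors at its two ends gives a new model for the same distribution.

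Consider a model with interior cores on a rooted tree, whose edges may be bundles. Summing over the visible variables below an edge $w$ gives a message in $\inte\cC(w)$. The model is locally normalized when every message equals a fixed reference vector. For UGMs the reference is the all-ones vector, and the result is a Bayesian network. For Born machines it is the identity matrix, and the result is the isometric canonical form. Gauge transformations can always achieve this normalization exactly when the first condition below holds.

\begin{definition}
A calculus has \emph{canonical forms} if $\Gamma_w$ is transitive on $\inte\cC(w)$ for every word $w$. It has \emph{gentle readout} if, for every $w$, $u\in\inte\cC(w)$ and $h\in V_w$, there are $L\in\End(V_w)$ with $Lu=h$ and maps $B_\epsilon\in K_w$ with $B_\epsilon=\id+\epsilon L+o(\epsilon)$ as $\epsilon\to0$ from both sides.
\end{definition}

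The second condition concerns the observer effect discussed in~\cite{mrb}. The maps $\frac12B_{\pm\epsilon}$ form a node with one visible bit. This bit reads the bundle with strength $\epsilon$, while marginalizing it disturbs the network by only $o(\epsilon)$.

\begin{theorem}\label{thm:unique}
For any calculus the following are equivalent: (a) it is hybrid; (b) it has canonical forms; (c) it has gentle readout.
\end{theorem}

The proof is in Appendix~\ref{app:unique}, and its main step is the evaluation of one loop. The elements of a homogeneous cone have diagonal entries, together with off-diagonal entries in spaces of some real dimensions $n_{ij}$. These spaces hold the coherences between latent states $i$ and $j$. We show that rescaling the latent states by real numbers $t_i$ \emph{of either sign} is admissible. Closing this map into a loop gives
\[
\sum_it_i^2+\sum_{i<j}n_{ij}t_it_j\ \ge\ 0\qquad\text{for all real }t,
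\]
so $n_{ij}\le2$. Canonical forms also force completeness, which excludes $n_{ij}=1$. Each coherence is thus absent or a complex number. The same inequality then shows that coherence is transitive, so the latent states fall into blocks.

Bundles are needed in the hypothesis. Take the cone of real positive semidefinite $2\times2$ matrices, its dual cone, and the congruences by upper triangular matrices with positive diagonal. These generate a calculus, because the congruences have positive trace. Its single edges have transitive gauge groups, but it is not hybrid.

\section{Beyond the Hybrid Framework}

In each dimension there are only finitely many kinds of hybrid edge. If we keep completeness and drop canonical forms, every cone occurs. An \emph{extension} of a calculus adds edge types and leaves the cones of all old words unchanged.

\begin{theorem}\label{thm:exist}
Let $\cB$ be a complete calculus and let $\Omega\subset\R^d$ be a proper cone.
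\begin{itemize}
\item[(a)] There is a complete extension $\cC$ of $\cB$ by two types $\tau\ne\bar\tau$ with $\cC(\tau)=\Omega$ and $\cC(\bar\tau)=\Omega^*$. Moreover, for each old word $w$, every linear map that sends $\Omega$ into $\cB(w)$ belongs to $\cC(\bar\tau w)$.
\item[(b)] If $\Omega=\Omega^*$ for the dot product, there is a complete extension by a single unoriented type $\tau$, paired by the dot product, with $\cC(\tau)=\Omega$.
\end{itemize}
\end{theorem}

This gives a continuum of inequivalent edges in each dimension $d\ge3$, all of which can share an arbitrary graph with coherent and decohered edges. Part (b) covers the Lorentz cones, the real and quaternionic positive semidefinite cones, and the cones over regular polygons with an odd number of sides.

The proof is in Appendix~\ref{app:exist}. The idea is to treat the new edge as a decohered edge whose basis is not fixed in advance. The two ends of the edge steer the basis during a game, and a core is admissible if it has a strategy for ending up non-negative. Duality exchanges the two players, so completeness would follow if neither of them had to move first. We achieve this in a limit, by dividing the game into many small moves. The wire then becomes admissible by copying each opposing move from one of its ends to the other.

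\begin{corollary}\label{cor:tree}
There is one complete extension of the DBM calculus in which every distribution on finitely many finite variables has a model on every tree, for every placement of the variables on its nodes, with the dimension of each edge equal to the rank of the corresponding flattening.
\end{corollary}

No TN can have smaller edges, whatever the signs of its cores. DBMs can need far larger ones. An edge of bond dimension $n$ gives a positive semidefinite factorization of size $n$, and there are non-negative matrices of rank three for which the least such $n$ is arbitrarily large~\cite{gpt,cuevas}. By Theorem~\ref{thm:unique}, any calculus that improves on DBMs in this way must give up canonical forms.

\section{Conclusion}

Decohered Born machines are the only sign-free calculi with canonical forms, and the only ones whose hidden edges can be read gently. They are far from the only complete calculi, since every proper cone supports one. Two limitations remain. Theorem~\ref{thm:exist} is an existence result, and supplies no efficient test of admissibility or parameterization for training. Theorem~\ref{thm:unique} uses the full-dimensionality in (C1), which excludes constrained subfamilies such as real Born machines. We do not know whether every calculus is contained in a complete one. A positive answer would reduce non-negativity on all graphs to membership in a complete calculus.

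\appendix

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

We prove (a)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a), after recalling the structure theory used in the last implication.

\subsection{Homogeneous Cones}

Let $\Omega\subset V$ be a homogeneous cone. Vinberg~\cite{vinberg63,vinberg65} associates with it a family of \emph{normal decompositions}
\[
V=\bigoplus_{1\le i\le j\le r}V_{ij},\qquad V_{ii}=\R e_i,
\]
all with the same $r$, called the rank. Write $V_{ji}=V_{ij}$ and $n_{ij}=\dim V_{ij}$. For $t\in\R^r$, let $D(t)$ multiply $V_{ij}$ by $t_it_j$. The \emph{torus} of the decomposition is the group of $D(t)$ with all $t_i>0$. We use the following facts.

\begin{itemize}
\item[(V1)] The cone $\Omega$ is semialgebraic. There is a bijection $\inte\Omega\to\inte\Omega^*$ that intertwines $g$ with $g^{-T}$ for all $g\in\Aut(\Omega)$.
\item[(V2)] We have $e_i\in\Omega$, $\sum_ie_i\in\inte\Omega$, and $D(t)\Omega\subseteq\Omega$ for every $t\in\R^r$.
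\item[(V3)] Every connected $\R$-diagonalizable subgroup of $\Aut(\Omega)$ lies in the torus of some normal decomposition. Every semialgebraic subgroup that is transitive on $\inte\Omega$ contains such a torus.
\item[(V4)] Suppose the indices are partitioned into classes, with $n_{ij}=2$ for distinct indices in one class and $n_{ij}=0$ across classes. Then $\Omega\cong\bigoplus_I\PSD(|I|)$, and the projection onto the summand of a class $I$ is $D(1_I)$.
\end{itemize}

We indicate how these match the usual statements. Vinberg realizes $\inte\Omega$ as the set of $aa^*$, where $a$ is upper triangular with positive diagonal in a generalized matrix algebra. The maps $D(t)$ with $t_i=\pm1$ are automorphisms of that algebra, and zero entries of $t$ are reached by limits. This gives (V2). The triangular group acts simply transitively, is the semidirect product of the torus with a unipotent group, and is conjugate to every maximal connected triangular subgroup of $\Aut(\Omega)$~\cite{vinberg61,vinberg63}. This gives the first part of (V3). For the second, the identity component of a semialgebraic linear group is the product of a connected triangular subgroup and a compact one~\cite{vinberg61}. The compact factor fixes an interior point, so the triangular factor is transitive and hence maximal. Fact (V4) combines Vinberg's criterion that equal $n_{ij}$ imply self-duality~\cite{vinberg65} with the classification of symmetric cones~\cite{fk}.

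We also use that a proper cone decomposes uniquely into indecomposable summands, so a connected group of automorphisms preserves each summand. Finally, $\Aut(\PSD(n))$ consists of the maps $x\mapsto axa^\dagger$ and $x\mapsto ax^Ta^\dagger$ with $a$ invertible~\cite{schneider}. It has dimension $2n^2-1$.

Let $f_i(x)$ be the coefficient of $e_i$ in $x$, and let $x_{ij}$ be the component in $V_{ij}$. By (V2), $f_i\ge0$ on $\Omega$. Moreover,
\begin{equation}\label{eq:zero}
x\in\Omega\ \text{ and }\ f_i(x)=0\quad\Longrightarrow\quad x_{ij}=0\ \text{ for all }j.
\end{equation}
To see this for $j\neq i$, apply $D(t)$ with $t_i=\pm s$, $t_j=1/s$ and all other entries zero. As $s\to\infty$ we obtain $\pm x_{ij}\in\Omega$. In particular $\Omega\cap V_{ij}=\{0\}$ for $i\ne j$.

\subsection{Gentle Readout and Completeness}

\begin{lemma}\label{lem:exp}
If $L$ and $-L$ both lie in the closure of $K_w-\R_+\id$, then $e^{tL}\in\Gamma_w$ for all real $t$.
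\end{lemma}

\begin{proof}
For $B\in K_w$ and $c,t\ge0$, the map $e^{t(B-c\,\id)}=e^{-ct}\sum_kt^kB^k/k!$ lies in $K_w$. Pass to the limit for each sign of $L$.
\end{proof}

\emph{(a)$\Rightarrow$(c).} In a hybrid calculus $u$ is a positive definite element of $\bigotimes_i\cA_{\tau_i}$. Put $a=\frac12hu^{-1}$ and $B_\epsilon(x)=(1+\epsilon a)x(1+\epsilon a)^\dagger$. As a tensor, $B_\epsilon$ is a congruence of a product of wires, so it is admissible. Its derivative at $\epsilon=0$ sends $u$ to $au+ua^\dagger=h$.

\emph{(c)$\Rightarrow$(b).} The map $L$ in the definition of gentle readout satisfies Lemma~\ref{lem:exp}. Since $h$ is arbitrary, the $\Gamma_w$-orbit of every interior point is open. The interior is connected, so there is one orbit.

For the rest of this appendix, $\cC$ has canonical forms.

\begin{lemma}\label{lem:complete}
The calculus $\cC$ is complete. In particular, $T\in K_w$ whenever $\Tr(TB)\ge0$ for all $B\in K_w$.
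\end{lemma}

\begin{proof}
By (V1), the maps $g^{-T}$ with $g\in\Gamma_w$ are transitive on $\inte\cC(w)^*$. By (C2) they preserve the full-dimensional subcone $\cC(\bar w)$. Hence $\cC(\bar w)=\cC(w)^*$.
\end{proof}

\subsection{The Cone of a Single Bundle}

\begin{lemma}\label{lem:bundle}
For every word $w$, the cone $\cC(w)$ is a direct sum of cones $\PSD(n)$, and the projections onto the summands are admissible. If $\cC(w)$ has rank $r$, then $K_w$ has rank $r^2$.
\end{lemma}

\begin{proof}
Write $\Omega=\cC(w)$, $V=V_w$ and $K=K_w$. The cone $K$ is homogeneous, by the hypothesis for $w\bar w$. It is therefore semialgebraic, and so is $\Gamma_w$. By (V3), we can choose a normal decomposition of $\Omega$ whose torus lies in $\Gamma_w$.

\emph{Step 1: a normal decomposition of $K$.} The maps $B\mapsto D(t)BD(s)$, with $t$ and $s$ positive, form a connected diagonalizable subgroup of $\Aut(K)$. Its weight spaces are the spaces $\Hom(V_{kl},V_{ij})$, with the distinct weights $t_it_js_ks_l$. By (V3), this subgroup lies in the torus of a normal decomposition $\End(V)=\bigoplus W_{\alpha\beta}$ of $K$. Denote its diagonal elements by $E_\alpha$ and its scaling maps by $\widehat D$.

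Each $E_\alpha$ is a joint eigenvector, so it lies in one space $\Hom(V_{kl},V_{ij})$. A non-zero map that preserves $\Omega$ sends the interior point $\sum_me_m$ to a non-zero element of $\Omega$. This forces $k=l$ and, by~\eqref{eq:zero}, $i=j$. Thus each $E_\alpha$ is a positive multiple of one of the maps $E_{ij}:x\mapsto f_j(x)e_i$.

Every pair $(i,j)$ occurs. Indeed, the functional $B\mapsto f_i(Be_j)$ is non-zero and non-negative on $K$, so it is positive at the interior point $\sum_\alpha E_\alpha$. We may therefore index the decomposition by ordered pairs $\alpha=(i,j)$, and $K$ has rank $r^2$.

\emph{Step 2: the loop inequality.} Comparing eigenvalues on the $E_{ij}$ gives
\begin{equation}\label{eq:tori}
D(t)BD(s)=\widehat D\big((t_is_j)_{(i,j)}\big)B
\end{equation}
for positive $t$ and $s$. Both sides are polynomial, so the identity holds for all real $t$ and $s$. Take $B=\id$ and $s=(1,\dots,1)$, and apply (V2) to $K$. This shows that $D(t)\in K$ for every real $t$. Hence
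\begin{equation}\label{eq:loop}
0\le\Tr D(t)=\sum_it_i^2+\sum_{i<j}n_{ij}t_it_j .
\end{equation}
The matrix with unit diagonal and off-diagonal entries $n_{ij}/2$ is thus the Gram matrix of $r$ unit vectors. In particular $n_{ij}\le2$.

\emph{Step 3: no off-diagonal $n_{ij}$ equals one.} Suppose that $n_{12}=1$, and let $p$ be the projection onto $V_{12}$. By~\eqref{eq:tori}, the weight space of $t_1t_2s_1s_2$ is
\[
\R p=\End(V_{12})=W_{(1,1)(2,2)}\oplus W_{(1,2)(2,1)} .
\]
The component of $\id$ in this weight space is $p$. The coefficient of $E_{12}$ in $\id$ is zero, so by~\eqref{eq:zero} applied to $K$, the identity has no component in $W_{(1,2)(2,1)}$. It follows that $W_{(1,1)(2,2)}=\R p$.

For $B\in K$, let $b_1,b_2,b$ be its diagonal entries on the lines $V_{11},V_{22},V_{12}$. Applying $\widehat D$ with the indicator vector of $\{(1,1),(2,2)\}$ gives
\[
b_1E_{11}+b_2E_{22}+b\,p\in K .
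\]
We claim that $|b|\le\sqrt{b_1b_2}$. After adding a small multiple of the identity to $B$, we may assume $b_1,b_2>0$. Composing with a torus element gives $M=E_{11}+E_{22}+\beta p\in K$, where $\beta=b/\sqrt{b_1b_2}$. Choose $x\in\Omega$ with $x_{12}\ne0$. If $|\beta|>1$, then $\beta^{-2k}M^{2k}x\to x_{12}$, so $x_{12}\in\Omega$. This contradicts~\eqref{eq:zero} and proves the claim.

Now put $T=E_{11}+E_{22}+2p$. The claim gives $\Tr(TB)=b_1+b_2+2b\ge0$ for every $B\in K$, so $T\in K$ by Lemma~\ref{lem:complete}. But $T$ itself violates the claim. Hence $n_{12}\ne1$.

\emph{Step 4: blocks.} The unit vectors of Step 2 now have inner products in $\{0,1\}$, so any two are equal or orthogonal. Partition the indices according to equality and apply (V4). The projections $D(1_I)$ are admissible by Step 2.
\end{proof}

\subsection{Assembling the Bundles}

It remains to show that the identifications in Lemma~\ref{lem:bundle} can be made compatible with tensor products and contraction. As in the definition of a hybrid calculus, we assume $\tau\ne\bar\tau$ for every type.

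\paragraph{Reduction to one block.}
For one type $\tau$ in each dual pair, take the admissible projections of Lemma~\ref{lem:bundle}, and use their transposes on $V_{\bar\tau}$. Regard their ranges as new edge types. For a word $v$ obtained by choosing one block on each leg of $w$, set $\cC(v)=\cC(w)\cap V_v$. The projections sum to the identity, so $\cC(w)=\bigoplus_v\cC(v)$.

These cones form a calculus whose wires are the projections. It has canonical forms, because the identity component of $\Gamma_w$ is still transitive and preserves each summand. If this calculus is hybrid, taking direct sums shows that the original one is hybrid. We may therefore assume that $V_\tau=\Herm(n_\tau)$ and $\cC(\tau)=\PSD(n_\tau)$ for every type.

\paragraph{The gauge group of an edge.}
Let $n=n_\tau$. By Lemma~\ref{lem:bundle}, applied to $\tau$ and to $\tau\bar\tau$, we have $K_\tau\cong\bigoplus_k\PSD(m_k)$ with rank $\sum_km_k=n^2$. Its dimension is $\sum_km_k^2=n^4$. There is thus only one summand, and $K_\tau\cong\PSD(n^2)$.

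At a point of $\PSD(N)$ of rank $q\ge1$, the tangent cone contains a subspace of dimension $N^2-(N-q)^2\ge2N-1$. Applying this at $\id\in K_\tau$, Lemma~\ref{lem:exp} gives $\dim\Gamma_\tau\ge2n^2-1$. Since $\Gamma_\tau\subseteq\Aut(\PSD(n))$, it contains every congruence $x\mapsto axa^\dagger$.

\paragraph{The cone of a word.}
Let $w=\tau_1\cdots\tau_k$ and $n_i=n_{\tau_i}$. The real Lie group $H=\prod_i\SL(n_i,\C)$ acts on $V_w$ and preserves $\cC(w)$. The complexified representation is $\bigotimes_i(S_i\otimes\overline{S_i})$, where $S_i$ is the standard representation, and it is irreducible. So $\cC(w)$ has a single summand, and there is a linear isomorphism $\phi:V_w\to\Herm(N)$ carrying it onto $\PSD(N)$.

Because $H$ is simply connected and semisimple, its action on $\Herm(N)$ lifts to a representation $R$ on $\C^N$, with
\[
R\otimes\overline R\ \cong\ \bigotimes_i(S_i\otimes\overline{S_i}).
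\]
Then $R$ is irreducible, so $R\cong\bigotimes_i(R_i\otimes\overline{R_i'})$ for holomorphic irreducible representations $R_i,R_i'$ of $\SL(n_i,\C)$. Comparing the two sides gives $R_i\otimes R_i'\cong S_i$. For $n_i\ge2$, the highest weights of $R_i$ and $R_i'$ add up to a fundamental weight, so one factor is trivial and the other is $S_i$.

After composing $\phi$ with a congruence, we may thus take $R$ to be a tensor product with factors $S_i$ or $\overline{S_i}$. Partial transposition on the conjugated factors intertwines the same two actions as $\phi$. By Schur's lemma, $\phi$ is a real multiple of it. The multiple is positive because $\cC(w)$ contains the identity matrix. Hence $\cC(w)$ is the partial transpose of the standard positive semidefinite cone on some set of legs.

\paragraph{Removing the transposes.}
Legs with $n_\tau=1$ are unaffected by transposition, so we ignore them. Contracting all but two legs with interior vectors maps $\cC(w)$ onto the cone of the remaining pair. That cone is standard exactly when both legs or neither leg is transposed.

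Fix a type $\tau_0$ with $n_{\tau_0}\ge2$. In the word $\tau_0\tau_0\tau_0$ two of the legs must agree in this respect, so $\cC(\tau_0\tau_0)$ is standard. For every other type $\tau$, transpose the identification of $V_\tau$ if necessary, so that $\cC(\tau_0\tau)$ is standard. In any word $\tau_0w$, every leg now agrees with the first. Therefore $\cC(\tau_0w)$ is standard, and so is $\cC(w)$.

\paragraph{The pairing.}
By completeness, $\langle x,y\rangle=\Tr(x\,\Phi(y))$ for some $\Phi\in\Aut(\PSD(n_\tau))$. Changing the identification of $V_{\bar\tau}$ by a congruence keeps all cones standard, and reduces $\Phi$ to either the transpose or the identity. In the second case the wire is the swap operator, which is not positive semidefinite for $n_\tau\ge2$. By (C3), the pairing is therefore $\Tr(xy^T)$. The calculus is hybrid, and Theorem~\ref{thm:unique} follows. \qed

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

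\subsection{Limits of Calculi}

Call a family of cones $\cC(w)$ \emph{balanced} if the empty word has the cone $\R_+$, the family is closed under permutations and tensor products, it contains the wires, and $\cC(w)=\cC(\bar w)^*$ for all $w$. Such a family is also closed under contraction. Indeed, if $z'$ is obtained from an admissible $z$ by contracting two legs, then $\langle z',y\rangle=\langle z,y\otimes\text{wire}\rangle\ge0$ for every admissible $y$. A balanced family whose one-leg cones have interior is thus a complete calculus.

The cones in a Euclidean space form a compact metric space, under the Hausdorff distance between their intersections with the unit ball. Duality is continuous in this metric~\cite{ww}. We take all limits of cones along one fixed non-principal ultrafilter on the positive integers, so that every sequence has a limit. A point belongs to $\lim\Omega_N$ exactly when its distance to $\Omega_N$ tends to zero along the ultrafilter. Limits therefore preserve duality, inclusions, and closure under permutations and tensor products. In particular, a limit of balanced families is balanced.

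\subsection{Deforming a Calculus by a Game}

\begin{lemma}\label{lem:game}
Let $\cB$ be a complete calculus. For each type $\tau$, let $A_\tau$ be a non-empty compact convex subset of a Euclidean space, let $u_\tau\in V_\tau$, and let $g_\tau:A_\tau\times A_{\bar\tau}\to\GL(V_\tau)$ be continuous. Assume that, for all $\tau$, $a$ and $b$,
\[
\text{\textup{(i)}}\ \ g_{\bar\tau}(b,a)=g_\tau(a,b)^{-T},\qquad\quad
\text{\textup{(ii)}}\ \ g_\tau(a,b)\,u_\tau\in\inte\cB(\tau).
\]
For a word $w$, put $A_w=\prod_iA_{\tau_i}$ and $g_w(a,b)=\bigotimes_ig_{\tau_i}(a_i,b_i)$. Then there is a complete calculus $\cC$ on the same types such that
\begin{equation}\label{eq:constant}
\bigcap_{b\in A_{\bar w}}g_w(a,b)^{-1}\cB(w)\ \subseteq\ \cC(w)\qquad\text{for every $w$ and every $a\in A_w$.}
\end{equation}
\end{lemma}

\begin{proof}
Put $T_w(a,b)=g_w(a,b)^{-1}\cB(w)$. By (i) and the completeness of $\cB$, we have $T_w(a,b)^*=T_{\bar w}(b,a)$.

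In a game of $N$ rounds, a core plays $a^1,\dots,a^N\in A_w$ and its environment plays $b^1,\dots,b^N\in A_{\bar w}$. Let $\hat a$ and $\hat b$ be the averages of these moves. Depending on who moves first in each round, we obtain the cones
\begin{align*}
L_N(w)&=\bigvee_{a^1}\bigcap_{b^1}\cdots\bigvee_{a^N}\bigcap_{b^N}T_w(\hat a,\hat b),\\
U_N(w)&=\bigcap_{b^1}\bigvee_{a^1}\cdots\bigcap_{b^N}\bigvee_{a^N}T_w(\hat a,\hat b).
\end{align*}

\emph{Step 1: duality.} Duality exchanges $\bigvee$ and $\bigcap$, so $L_N(w)^*=U_N(\bar w)$. The inclusion $\bigvee_a\bigcap_bX_{ab}\subseteq\bigcap_b\bigvee_aX_{ab}$, applied in each round, gives $L_N(w)\subseteq U_N(w)$.

\emph{Step 2: permutations and products.} All legs move together in each round, so both families are closed under permutations. The terminal cones satisfy
\[
T_w(a,b)\otimes T_{w'}(a',b')\subseteq T_{ww'}\big((a,a'),(b,b')\big),
\]
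where the left side denotes the set of product tensors. Suppose that $X_c\otimes X'_{c'}\subseteq Y_{c,c'}$ for all $c,c'$. The same inclusion then holds for the intersections of the three families. By bilinearity and continuity, it also holds for their hulls. Working backwards through the rounds gives $L_N(w)\otimes L_N(w')\subseteq L_N(ww')$.

\emph{Step 3: wires.} Let $w=\tau\bar\tau$. In the game defining $U_N(w)$, answer the move $b^k=(p^k,q^k)\in A_{\bar\tau}\times A_\tau$ with $a^k=(q^k,p^k)$. The final gauge is $g_\tau(\hat q,\hat p)\otimes g_{\bar\tau}(\hat p,\hat q)$. By (i) it has the form $g\otimes g^{-T}$, which fixes the wire. So the wire lies in the terminal cone after every such play, and hence in $U_N(w)$.

\emph{Step 4: the order of play does not matter in the limit.} Fix $w$, and put $u_w=\bigotimes_iu_{\tau_i}$. By (ii), $g_w(a,b)u_w$ is interior to $\cB(w)$. By (i), and (ii) for $\bar w$, the pairing with $u_{\bar w}$ is strictly positive on $T_w(a,b)\setminus\{0\}$. By compactness there is $c>0$ such that, for all $a$ and $b$, the closed ball of radius $c$ about $g_w(a,b)u_w$ lies in $\cB(w)$, and
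\[
\langle z,u_{\bar w}\rangle\ge c\|z\|\qquad\text{for all }z\in T_w(a,b).
\]
For $\epsilon>0$, define the invertible linear map $R_\epsilon z=z+\epsilon\langle z,u_{\bar w}\rangle u_w$. For $z\in T_w(a,b)$ we have
\[
g_w(a',b)R_\epsilon z=g_w(a,b)z+\Big[\epsilon\langle z,u_{\bar w}\rangle\,g_w(a',b)u_w+\big(g_w(a',b)-g_w(a,b)\big)z\Big].
\]
The first term lies in $\cB(w)$. So does the bracket, provided $\|g_w(a',b)-g_w(a,b)\|\le\epsilon c^2$. By uniform continuity, there is $\delta>0$ such that
\begin{equation}\label{eq:slack}
R_\epsilon T_w(a,b)\subseteq T_w(a',b)\qquad\text{whenever }\|a-a'\|\le\delta .
\end{equation}

We now delay the moves of the core by one round. Fix $a^0\in A_w$ and put $\hat a'=(a^0+\cdots+a^{N-1})/N$. This differs from $\hat a$ by $(a^0-a^N)/N$, which has norm at most $\delta$ for large $N$. The map $R_\epsilon$ does not depend on the moves, and it commutes with $\bigvee$ and $\bigcap$. Since $\hat a'$ does not involve $a^N$, Equation~\eqref{eq:slack} gives
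\[
R_\epsilon U_N(w)\ \subseteq\ \bigcap_{b^1}\bigvee_{a^1}\cdots\bigvee_{a^{N-1}}\bigcap_{b^N}T_w(\hat a',\hat b)\ \subseteq\ L_N(w).
\]
The last inclusion holds because the middle cone is the term of $L_N(w)$ with opening move $a^0$. Taking the limit in $N$ and then letting $\epsilon\to0$ yields $\lim U_N(w)\subseteq\lim L_N(w)$. By Step 1 the two limits are equal.

\emph{Step 5: conclusion.} Let $\cC(w)$ be the common limit. Steps 1--3 show that $\cC$ is balanced. Playing the same $a$ in every round shows that $L_N(w)$ contains the left side of~\eqref{eq:constant}, so $\cC(w)$ does too. By (ii) and compactness, $\cC(\tau)$ then contains a neighborhood of $u_\tau$. Thus $\cC$ is a complete calculus.
\end{proof}

In both parts of Theorem~\ref{thm:exist}, we first add the new edge to $\cB$ as a decohered edge. Its space is $\R^d$ with the dot product, and a core is admissible when all its slices along the new legs are admissible. This is a complete extension, which we again call $\cB$.

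Whenever we apply Lemma~\ref{lem:game}, each old type is given a one-point set of moves, the identity gauge, and any interior vector. For an old word $w$, Equation~\eqref{eq:constant} then gives $\cB(w)\subseteq\cC(w)$ and $\cB(\bar w)\subseteq\cC(\bar w)$. Duality forces equality, so the old cones never change.

\subsection{Arbitrary Cones}

We prove part (a). For $d=1$ the decohered edge already suffices, up to a change of sign, so let $d\ge2$. Choose $u\in\inte\Omega$ and $e\in\inte\Omega^*$ with $u\cdot e=1$, and let $H=\{x:x\cdot e=1\}$.

Let $\cS'$ be the set of $d\times d$ matrices $S$ with positive determinant, with columns $s_1,\dots,s_d$ in $H$, and with $S^{-1}u$ entrywise positive. These are the positively oriented simplices in $H$ that have $u$ in their interior. Let $\cS\subseteq\cS'$ consist of those whose columns lie in $\Omega$.

The set $\cS$ is path-connected. To see this, describe an element of $\cS'$ by the barycentric coordinates $S^{-1}u$ and the basis $(s_i-s_d)_{i<d}$ of $e^\perp$. These range independently over an open simplex and over the bases of one orientation, so $\cS'$ is path-connected. Shrinking towards $u$ preserves both $\cS'$ and $\cS$, and it moves any path in $\cS'$ into $\cS$.

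Every $x\in\Omega\cap H$ other than $u$ is a column of some $S\in\cS$. Start with a small simplex around $u$ that has one vertex on the segment from $u$ to $x$. Slide that vertex out to $x$, and swap two columns if the determinant is negative.

Choose a dense sequence $x_1,x_2,\dots$ in $(\Omega\cap H)\setminus\{u\}$. For each $k$, choose a path $S_k:[0,1]\to\cS$ along which each of $x_1,\dots,x_k$ appears as a column. Apply Lemma~\ref{lem:game} with $A_\tau=[0,1]$, with $A_{\bar\tau}$ a single point, and with
\[
g_\tau=S_k(a)^{-1},\qquad g_{\bar\tau}=S_k(a)^{T},\qquad u_\tau=u,\qquad u_{\bar\tau}=e .
\]
Condition (ii) holds because $S_k(a)^{-1}u$ is positive and $S_k(a)^Te$ is the all-ones vector. Call the resulting calculus $\cC_k$. By~\eqref{eq:constant}, the cone $\cC_k(\tau)$ contains $x_1,\dots,x_k$.

Now let $w$ be an old word, and let $z\in V_{\bar\tau w}$ be a linear map with $z(\Omega)\subseteq\cB(w)$. The slices of $(S_k(a)^T\otimes\id)z$ are the images under $z$ of the columns of $S_k(a)$. They lie in $\cB(w)$ for every $a$, so~\eqref{eq:constant} gives $z\in\cC_k(\bar\tau w)$. For the empty word this says that $\Omega^*\subseteq\cC_k(\bar\tau)$.

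The limit $\cC=\lim\cC_k$ is balanced, agrees with $\cB$ on old words, and contains all these maps $z$. It satisfies $\Omega\subseteq\cC(\tau)$ and $\Omega^*\subseteq\cC(\bar\tau)$. By duality both inclusions are equalities. This proves part (a). \qed

\subsection{Self-Dual Cones}

We prove part (b), in which the two ends of the edge must have the same moves. After a rotation, we may assume that the unit vector $u=(1,\dots,1)/\sqrt d$ is interior to $\Omega$. Define the compact convex sets
\[
Q=\{x\in\Omega:x\cdot u=1\},\qquad Q_s=u+s(Q-u)\quad(0<s<1).
\]
Since $\Omega=\Omega^*$, any $x,y\in Q_s$ satisfy $x\cdot y\ge1-s^2>0$. Choose $s_0>0$ so that $Q_{s_0}$ lies in the positive orthant, and fix $s_1\in(s_0,1)$.

We first construct a continuous map $\gamma:Q_{s_1}\times Q_{s_1}\to\GL(\R^d)$ with
\begin{equation}\label{eq:gamma}
\gamma(y,x)=\gamma(x,y)^{-T},\qquad\gamma(x,y)\,x\in\R_{>0}\,u .
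\end{equation}
Let $x_0$ and $y_0$ be the unit vectors along $x$ and $y$, and put
\[
m=\frac{x_0+y_0}{\|x_0+y_0\|},\qquad k=\frac{y_0-x_0}{\|x_0+y_0\|},\qquad J=mk^T+km^T,\qquad O=\frac{2(m+u)(m+u)^T}{\|m+u\|^2}-I .
\]
Then $m\perp k$, $\|J\|=\|k\|<1$, and $x$ is a positive multiple of $m-k$. Since $m\cdot u>0$, the matrix $O$ is well defined. It is orthogonal and sends $m$ to $u$. Set
\[
\gamma(x,y)=O\,(I+J)^{1/2}(I-J)^{-1/2}=O\,(I-J^2)^{-1/2}(I+J).
\]
Exchanging $x$ and $y$ keeps $O$ and negates the symmetric matrix $J$, which gives the first identity in~\eqref{eq:gamma}. The second follows from $(I+J)(m-k)=(1-\|k\|^2)m$ and $J^2m=\|k\|^2m$.

Suppose now that $\cB'$ is a complete extension with $Q_s\subseteq\cB'(\tau)$, where $s_0\le s<s'\le s_1$. For $x\in Q_{s'}$, write $\tilde x=u+(s/s')(x-u)\in Q_s$. We apply Lemma~\ref{lem:game} to $\cB'$ with $A_\tau=Q_{s'}$, $u_\tau=u$ and
\[
g_\tau(x,y)=\gamma(\tilde x,\tilde y)^{-1}\gamma(x,y).
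\]
Condition (i) follows from~\eqref{eq:gamma}. For condition (ii), note that $u$ is interior to the cone over $Q_{s_0}$, and that this cone lies in $\cB'(\tau)$. By the uniform continuity of $\gamma$, condition (ii) therefore holds whenever $s'-s$ is below a positive constant depending only on $\Omega$, $s_0$ and $s_1$. For every $y$, the vector $g_\tau(x,y)x$ is a positive multiple of $\tilde x\in\cB'(\tau)$. By~\eqref{eq:constant}, the deformed calculus contains $Q_{s'}$ in its one-leg cone.

Starting from the decohered edge, which contains $Q_{s_0}$, finitely many such steps give a complete extension that contains $Q_{s_1}$. Take the limit of these extensions along a sequence $s_1\to1$. The result is a balanced family $\cC$ that agrees with $\cB$ on old words and satisfies
\[
\Omega\subseteq\cC(\tau)=\cC(\tau)^*\subseteq\Omega^*=\Omega .
\]
This proves part (b). \qed

\section{Proof of Corollary~\ref{cor:tree}}

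We use the standard minimal linear realization of a distribution and its cone of reachable vectors, as in observable operator models~\cite{jaeger}.

Fix a distribution $P$ with variables placed on a tree, and choose a root. For an edge $e$ and an assignment $y$ to the variables below it, regard $P(y,\cdot)$ as a function of the remaining variables. Let $V_e$ be the span of these functions, and let $\Omega_e$ be the cone they generate. The dimension of $V_e$ is the rank of the flattening at $e$. The cone $\Omega_e$ is proper, because it is finitely generated, spans $V_e$, and consists of non-negative functions.

Consider a node with child edges $c_1,\dots,c_k$, parent edge $e$ and visible value $x$. Define a multilinear map $M_x:\prod_iV_{c_i}\to V_e$ by
\[
M_x\big(P(y_1,\cdot),\dots,P(y_k,\cdot)\big)=P(y_1,\dots,y_k,x,\cdot).
\]
At the root, take $V_e=\R$ and $\Omega_e=\R_+$. The map is well defined, since a linear relation among the functions $P(y_i,\cdot)$ holds at every value of the other variables. It sends $\prod_i\Omega_{c_i}$ into $\Omega_e$. Contracting these cores from the leaves to the root returns $P$.

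Using Theorem~\ref{thm:exist}(a), add a pair of types with cone $\Omega_e$ for each edge, taking every edge before its children. Number the children of a node in the order in which they were added. By the last assertion of Theorem~\ref{thm:exist}(a), $M_x$ is admissible if it is admissible after any element of $\Omega_{c_k}$ is inserted in its last argument. Repeating this for $c_{k-1},\dots,c_1$ leaves the condition $M_x(\prod_i\Omega_{c_i})\subseteq\Omega_e$, which holds. All the cores are thus admissible.

Finally, well-order the set of all trees, placements and distributions. Starting from the DBM calculus, perform these extensions in turn, and take unions at limit stages. Each word involves finitely many types, and its cone never changes once it is defined. Every union is therefore a complete calculus, and the final one contains all the required models. \qed

\end{document}
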